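# Priority Levels Do Not Collapse: Oracle Lower Bounds for Multi-Objective Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Under Pareto priority levels, arms are filtered by one group of objectives after another. The regret bound stated for this order by Cheng et al. (2024) does not depend on the number of arms, but their algorithm inspects every arm. We ask whether this inspection can be replaced by a few calls to a solver. Fix $l$ levels, the first $l-1$ having $r\ge2$ objectives each, and a dimension at least the total number of objectives. Suppose the learner sees its changing arm sets only through $q$ calls per round to an oracle that solves arbitrary $(l-1)$-level problems exactly. We prove that its worst-case regret over $T$ rounds is at least $Tq^{-1/(r-1)-o(1)}$, even with known parameters and no noise. With known parameters, $q$ single-objective calls already achieve $O(Tq^{-1/(r-1)})$, and one $l$-level call achieves zero regret. For two levels with unknown parameters, the minimax regret is $\widetilde\Theta(T^{2/3}+Tq^{-1/(r-1)})$. No complexity hypothesis is used.

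## Introduction

Multi-objective stochastic linear bandits (MOSLB) model repeated decisions with vector rewards. Cheng et al. (2024) added user preferences through two mixed Pareto-lexicographic orders, priority chains (MPL-PC) and priority levels (MPL-PL). For priority levels they state a regret bound of $\widetilde O((dT)^{2/3})$. The number $K$ of arms does not appear in it, which suggests applying the method to very large arm sets. Their algorithm, however, examines all $K$ arms in each round.

The usual remedy is to access the arms through an optimization oracle. With a single objective, one call per round finds the arm with the largest upper confidence bound. With priority chains and known parameters, one lexicographic maximization finds an optimal arm.

We show that priority levels admit no such shortcut, even if the oracle can handle all levels but one. An *order-$k$ call* applies $k-1$ arbitrary dominance filters and then maximizes an arbitrary function. Our contributions, for fixed level sizes, are the following.

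- **Lower bound.** Let $E_k+1\ge2$ be the $k$-th largest size among the first $l-1$ levels, and let the dimension be at least the number of objectives. Then $q$ order-$k$ calls per round leave regret $Tq^{-1/E_k-o(1)}$.
- **Matching algorithm for known parameters.** The exponent is attained whenever $k=1$ or those sizes are non-increasing. For equal sizes, the orders $1,\dots,l-1$ all have the same exponent.
- **Two levels with unknown parameters.** We determine the minimax regret with order-one calls up to logarithms. If the first level has $m_1\ge2$ objectives, the rate $\widetilde O(T^{2/3})$ takes $\widetilde\Theta(T^{(m_1-1)/3})$ calls per round.

We first review related work and describe the model. The lower bound and the algorithms follow, and all proofs are in the Appendix.

## Related Work

### Multi-objective Bandits

Drugan and Nowe (2013) introduced Pareto regret. Hüyük and Tekin (2021) proved upper and lower bounds of order $T^{2/3}$, up to logarithms, for lexicographic bandits. Xue et al. (2025) obtained $\widetilde O(d\sqrt T)$ in the lexicographic linear model with a trade-off parameter. Cheng et al. (2024) brought the priority levels of Lai et al. (2021) to bandits. These works count samples and do not restrict access to the arms.

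### Oracles and Pareto Sets

Oracle calls are a standard cost measure in online learning (Agarwal et al. 2014; Hazan and Koren 2016). Optimizing over a Pareto set is NP-hard (Fülöp 1993; van Rossum and Dollevoet 2025). Approximating a whole front with an oracle was studied by Papadimitriou and Yannakakis (2000), whose grid method we use, and by Diakonikolas and Yannakakis (2009). Our learner needs only one arm, yet it pays for a whole grid. We know of no earlier lower bound against oracles that solve multi-level Pareto problems.

### Bounded-Depth Formulas

The link between oracle separations and bounded-depth formulas for parity is due to Furst, Saxe, and Sipser (1984). We also use the classical recursive formula for parity and a strong form of the switching lemma (Håstad 1986, 2014; Rossman 2019; Harsha, Molli, and Shankar 2023). In logic, nested minimization is known to climb the polynomial hierarchy (Cadoli, Eiter, and Gottlob 2005). What we add is an embedding into linear objectives of fixed dimension, and a nearly linear query bound that is tight in the regret exponent.

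## Problem Description

### Priority Levels

Round $t$ has a finite nonempty arm set $X_t$ in the unit ball of $\mathbb R^d$, fixed before play begins. There are $l\ge2$ levels of sizes $m_1,\dots,m_l$, which we treat as constants, and $m=\sum_jm_j$. Objective $i$ of level $j$ has mean $\mu_{j,i}(x)=\langle\theta_{j,i},x\rangle$ with $\|\theta_{j,i}\|\le1$. The learner plays $x_t\in X_t$ and observes every objective with conditionally 1-sub-Gaussian noise. Write
$$D_j(y,x)=\min_i\big(\mu_{j,i}(y)-\mu_{j,i}(x)\big).$$

**Definition 1** *(Gaps and loss). For an arm set $X$, let $X^0=X$. For $x\in X^{j-1}$, let $\Delta_j(x)=\max_{y\in X^{j-1}}D_j(y,x)\ge0$, and let $X^j=\{x\in X^{j-1}:\Delta_j(x)=0\}$. The loss of an arm is its first nonzero gap, or zero if it has none.*

The gross-scalar regret of Cheng et al. (2024, Eq. 6) has the digits
$$R_j(T)=\sum_{t=1}^T\Delta_j(x_t)\,\mathbb I(x_t\in X_t^{j-1}).$$
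We write $R(T)=\mathbb E\sum_jR_j(T)$ for the expected total loss. It is within a factor $l$ of the largest expected digit.

**Remark 1** *Cheng et al. do not name the set against which $\Delta_j$ is measured. We use the arms that pass the indicator in their regret. One could instead remove every Pareto-dominated arm at each level, as their algorithm does. The two readings agree on our hard instances.*

### Oracles of Order k

**Definition 2** *(Order-$k$ call). The learner specifies strict partial orders $\succ_1,\dots,\succ_{k-1}$ and a strict total order $\succ_k$ on $\mathbb R^d$. Put $Z^0=X_t$, and let $Z^j$ be the set of $\succ_j$-maximal elements of $Z^{j-1}$. The oracle returns the single element of $Z^k$.*

The learner may be adaptive and randomized, and its computation is free. It obtains information about $X_t$ only through calls. This restriction is ours and is not part of the model of Cheng et al.

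An order-one call maximizes any scalarization under any constraints, including a gross-scalar one. An order-$k$ call solves any problem with at most $k$ levels, each with any number of nonlinear objectives. In particular, with known parameters, one order-$l$ call finds an arm of zero loss.

## The Lower Bound

For $1\le k<l$, let $E_k+1$ be the $k$-th largest of $m_1,\dots,m_{l-1}$.

**Theorem 1** *Let $1\le k<l$, $E_k\ge1$ and $d\ge m$. There are parameters $\theta_{j,i}$, and constants $c,C>0$ depending only on the level sizes, with the following property. For integers $q,T\ge1$, put*
$$Q=Cq\log(2q)\,\exp\!\big(C(\log 2q)^{1-1/k}\big).$$
*There is a distribution on sets of at most $Q$ arms such that, for i.i.d. arm sets and noiseless rewards, every learner making at most $qT$ order-$k$ calls in total satisfies*
$$\mathbb E R_l(T)\ge cT\qquad\text{or}\qquad\sum_{j<l}\mathbb E R_j(T)\ge cT\,Q^{-1/E_k}.$$
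*This holds even if the learner knows the parameters and the distribution. In particular, $R(T)\ge Tq^{-1/E_k-o(1)}$ as $q\to\infty$, uniformly in $T$.*

**Remark:** Here $Q=q^{1+o(1)}$, and $Q+1$ order-one calls list an entire arm set. Thus listing all arms is nearly optimal on these instances, even when a solver for $l-1$ levels is available.

The construction hides one block of odd parity among many even blocks. The $l$ levels can locate that block, while a call of order $k$ is too shallow to test its parity.

### A Forest That Finds an Odd Block

Fix integers $N,s\ge1$. An input $\xi$ consists of $N$ blocks of $n=s^k$ bits. Split each block recursively into $s$ equal parts, down to single bits.

An *inner node* of height $h\in[k]$ has a label $(B,\sigma)$. Here $B$ is a part with $s^h$ bits and subparts $B_1,\dots,B_s$, and $\sigma\in\{0,1\}^s$. The node is *true* if $B_i$ has parity $\sigma_i$ for every $i$. Build a forest $U$ as follows.

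- The roots have height $k$. There is one root $(B,\sigma)$ for each block $B$ and each $\sigma$ of odd weight.
- A node $(B,\sigma)$ of height $h\ge2$ has a new child $(B_i,\sigma')$ for each $i$ and each $\sigma'$ whose weight differs from $\sigma_i$ modulo 2.
- A node $(B,\sigma)$ of height 1 has $s$ new leaves, of height 0. Leaf $i$ is *true* if the bit $B_i$ differs from $\sigma_i$.

**Lemma 1** *An inner node is true if and only if none of its children is true. If exactly one block is odd, then exactly one root is true, and it belongs to that block. Moreover, $|U|\le N8^{sk}$.*

### Turning Nodes into Arms

Write $E=E_k$, $d_0=k(E+1)+1\le m$ and $w=\lceil(|U|+1)^{1/E}\rceil$. Choose an injection $\kappa:U\to\{0,\dots,w-1\}^E\setminus\{0\}$. For $h\in[k]$, define
$$(u_h(a),\beta_h(a))=\begin{cases}(\kappa(a),0)&\text{if $a$ has height }h,\\(\kappa(\mathrm{parent}(a)),1)&\text{if $a$ has height }h-1,\\(0,0)&\text{otherwise.}\end{cases}$$
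Let $g(a)=1$ for roots, and give the other nodes distinct values $g(a)\in[0,1/2]$. The context of $a$ is
$$\frac1{\sqrt{d_0}}\Big(\frac{u_1(a)}w,\frac{\beta_1(a)}{2w},\dots,\frac{u_k(a)}w,\frac{\beta_k(a)}{2w},g(a)\Big),$$
padded with zeros. These vectors are distinct and lie in the unit ball.

Select $k$ of the first $l-1$ levels, each of size at least $E+1$. The $h$-th selected level has the objectives
$$\frac{u_{h,i}+\beta_h/2}{d_0w}\quad(i\in[E]),\qquad\frac{-\sum_iu_{h,i}+\beta_h/2}{d_0w},\tag{1}$$
with repetitions to fill the level. Every objective of level $l$ equals $g/\sqrt{d_0}$, and all remaining objectives are zero. These are linear functions of the context. Their parameters have norm at most one and do not depend on $N$ or $s$.

The arm set $X(\xi)$ consists of all inner nodes and all true leaves.

**Lemma 2** *The arms of $X(\xi)$ that survive the first $l-1$ levels are exactly the true nodes. A false inner node has loss $1/(2d_0w)$, incurred at a level $j<l$. If some root is true, every true non-root has $\Delta_l\ge1/(2\sqrt{d_0})$.*

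### Why the Oracle Cannot Find the Block

A *formula* has AND and OR gates of unbounded fan-in and literals at its leaves. Its size is its number of leaves.

**Lemma 3** *Fix at most $\nu$ order-$k$ calls and an answer in $U$ for each. The set of inputs $\xi$ on which these calls give these answers is defined by a formula of depth at most $k$ and size at most $\nu|U|^k$.*

A *$p$-random restriction* $\rho$ leaves each bit free with probability $p$ and otherwise fixes it uniformly, independently across bits. Let $\mathrm{DT}$ denote decision-tree depth. A Boolean function $f$ is *$\lambda$-critical*, for $\lambda\ge1$, if
$$\Pr[\mathrm{DT}(f|_\rho)\ge\tau]\le(p\lambda)^\tau\quad\text{for all }p\in[0,1]\text{ and all integers }\tau\ge1.$$

**Fact 1** (Rossman 2019; Harsha, Molli, and Shankar 2023). *For each $k$ there is $c_k$ such that every formula of depth at most $k$ and size at most $S$, where $S\ge3$, is $c_k(\log S)^{k-1}$-critical.*

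The case $k=1$ is the width-one case of Håstad's (1986) switching lemma.

**Lemma 4** *Let $N\ge8$ and $n\ge3\cdot2^{24}\lambda$. Partition all inputs into at most $2^N$ classes with $\lambda$-critical indicators, and label each class with at most one block. If the input is uniform among those with exactly one odd block, then its label is that block with probability at most $1/2$.*

The depth of the oracle enters only through $\lambda=O((\log N)^{k-1})$. So $s=O((\log N)^{1-1/k})$ suffices, and the forest has only $N^{1+o(1)}$ nodes. This is why the exponent in Theorem 1 can be tight.

## The Learning Algorithms

One call can maximize any function over the arms in any specified region, by ranking that region first. The answer also reveals whether the region contains an arm. Both algorithms use the following form of the grid method.

**Lemma 5** *Let $\epsilon\in(0,1]$. Let $S$ be the set of arms in a known region, and let $f$ be a known function that maps $S$ into $[-2,2]^r$. Then at most $(5/\epsilon)^{r-1}$ order-one calls find a set $Y\subseteq S$ of witnesses, one per call at most, such that each $z\in S$ has a $y\in Y$ with $f(y)\ge f(z)-\epsilon\mathbf 1$.*

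### Known Parameters

Use the first $k-1$ filters of every call for the relations $D_j(y,x)>0$, $j<k$. An order-$k$ call then acts as an order-one call on $X^{k-1}$. The later levels are approximated with witnesses.

A witness that was itself eliminated at an earlier level could wrongly eliminate a good arm. The algorithm therefore checks each witness. A failed check yields an arm of small loss, which is played at once.

**Algorithm 1: one round with known parameters**

1. Set $S^{k-1}=X^{k-1}$.
2. For $j=k,\dots,l-1$:
   - find witnesses $Y_j$ for $\mu_j$ on $S^{j-1}$;
   - run Check$(y,j-1)$ for every $y\in Y_j$;
   - set $S^j=\{x\in S^{j-1}:D_j(y,x)\le0\text{ for all }y\in Y_j\}$.
3. Play a maximizer of $\mu_{l,1}$ over $S^{l-1}$.

**Check$(x,j)$.** For $i=k,\dots,j$, search for $y\in S^{i-1}$ with $D_i(y,x)>0$. At the first success, run Check$(y,i-1)$, and if that returns, play $x$ and end the round. If no search succeeds, return.

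The sets $S^j$ are kept as conditions on contexts and are never listed.

**Theorem 2** *Let $1\le k<l$ and $\bar E=\max_{k\le j<l}m_j-1\ge1$, and suppose the parameters are known. For every $q\ge1$, a learner with at most $q$ order-$k$ calls per round achieves*
$$R(T)\le10\,l^{3/\bar E}\,Tq^{-1/\bar E}.$$

If $k=1$ or $m_1\ge\dots\ge m_{l-1}$, then $\bar E=E_k$. Theorems 1 and 2 therefore give the following.

**Corollary 1** *Let $1\le k<l$, $d\ge m$ and $E_k\ge1$, and suppose the parameters are known. If $k=1$ or $m_1\ge\dots\ge m_{l-1}$, the minimax regret with $q$ order-$k$ calls per round is $Tq^{-1/E_k+o(1)}$.*

**Remark:** One experiment of Cheng et al. uses the level sizes $(3,3,4)$. For these sizes and known parameters, the minimax regret is $Tq^{-1/2+o(1)}$ with a scalarization oracle. It is still $Tq^{-1/2+o(1)}$ with an exact two-level solver, and it is zero with a three-level solver.

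### Unknown Parameters and Two Levels

We keep the explore-or-exploit rule of Cheng et al. and add a margin to the filter. Let
$$V_t=I+\sum_{\tau<t}x_\tau x_\tau^\top,\qquad\gamma=1+\sqrt{d\log(mT(1+T))}.$$
Hats denote quantities computed from the ridge estimates with regularization 1.

**Algorithm 2: one round with unknown parameters**

1. Find an arm maximizing $\gamma\|x\|_{V_t^{-1}}$. If the value exceeds $\epsilon$, play that arm.
2. Otherwise, find witnesses $Y$ for $\hat\mu_1$ on $X_t$. Play a maximizer of $\hat\mu_{2,1}$ over
$$S=\{x\in X_t:\hat D_1(y,x)\le2\epsilon\text{ for all }y\in Y\}.$$

**Theorem 3** *Let $l=2$ and $m_1\ge2$, with unknown parameters. For every $q\ge1$, a learner with at most $q$ order-one calls per round achieves*
$$R(T)=\widetilde O\big((dT)^{2/3}+Tq^{-1/(m_1-1)}\big).$$
*For fixed $d\ge m$, every learner with at most $qT$ order-one calls has $R(T)=\widetilde\Omega(T^{2/3}+Tq^{-1/(m_1-1)})$ on some instance.*

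**Remark:** With polylogarithmically many calls per round, the worst-case regret is $T/\mathrm{polylog}(T)$ already for the sizes $(2,1)$.

## Conclusions

Under oracle access, the $K$-free regret bound for priority levels cannot be combined with few calls per round, even if each call solves a problem with one level fewer. With known parameters, the exponent of this trade-off is determined for scalarization oracles, and for all orders when the non-final level sizes are non-increasing. With unknown parameters, the trade-off is determined for two levels.

Our upper bounds do not treat estimation with three or more levels. The exact exponent for $k\ge2$ and arbitrary level sizes remains open, as does the need for the subpolynomial loss in Theorem 1.

## References

Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. In *NeurIPS*.

Agarwal, A.; Hsu, D.; Kale, S.; Langford, J.; Li, L.; and Schapire, R. 2014. Taming the monster: A fast and simple algorithm for contextual bandits. In *ICML*.

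Cadoli, M.; Eiter, T.; and Gottlob, G. 2005. Complexity of propositional nested circumscription and nested abnormality theories. *ACM Transactions on Computational Logic*, 6(2).

Cheng, J.; Xue, B.; Yi, J.; and Zhang, Q. 2024. Hierarchize Pareto dominance in multi-objective stochastic linear bandits. In *AAAI*.

Diakonikolas, I.; and Yannakakis, M. 2009. Small approximate Pareto sets for bi-objective shortest paths and other problems. *SIAM Journal on Computing*, 39(4).

Drugan, M. M.; and Nowe, A. 2013. Designing multi-objective multi-armed bandits algorithms: A study. In *IJCNN*.

Fülöp, J. 1993. On the equivalence between a linear bilevel programming problem and linear optimization over the efficient set. Technical report, Hungarian Academy of Sciences.

Furst, M.; Saxe, J. B.; and Sipser, M. 1984. Parity, circuits, and the polynomial-time hierarchy. *Mathematical Systems Theory*, 17.

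Harsha, P.; Molli, T.; and Shankar, A. 2023. Criticality of AC⁰-formulae. In *CCC*.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *STOC*.

Håstad, J. 2014. On the correlation of parity and small-depth circuits. *SIAM Journal on Computing*, 43(5).

Hazan, E.; and Koren, T. 2016. The computational power of optimization in online learning. In *STOC*.

Hüyük, A.; and Tekin, C. 2021. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6).

Lai, L.; Fiaschi, L.; Cococcioni, M.; and Deb, K. 2021. Solving mixed Pareto-lexicographic multiobjective optimization problems: The case of priority levels. *IEEE Transactions on Evolutionary Computation*, 25(5).

Papadimitriou, C. H.; and Yannakakis, M. 2000. On the approximability of trade-offs and optimal access of web sources. In *FOCS*.

Rossman, B. 2019. Criticality of regular formulas. In *CCC*.

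van Rossum, B.; and Dollevoet, T. 2025. Pareto-optimal linear programming. arXiv:2509.18073.

Xue, B.; Lin, X.; Zhang, X.; and Zhang, Q. 2025. Multiple trade-offs: An improved approach for lexicographic linear bandits. In *AAAI*.

## Appendix

### Proof of Lemma 1

For height 1, the first claim is the definition. For height at least 2, exactly one pattern $\sigma'$ makes $(B_i,\sigma')$ true, and its weight has the parity of $B_i$. This node is a child of $(B,\sigma)$ exactly when the parity of $B_i$ differs from $\sigma_i$. That proves the first claim. In the same way, a block has one true root if it is odd and none if it is even.

A node has at most $b=4^s/2$ children, since $s2^{s-1}\le b$. As $b\ge2$, a tree has at most $2b^k\le4^{sk}$ nodes. There are $N2^{s-1}$ trees, so $|U|\le N8^{sk}$. ∎

### Proof of Lemma 2

Consider the $h$-th selected level and arms $a,b$. Put $\delta=u_h(b)-u_h(a)\in\mathbb Z^E$ and $\eta=\beta_h(b)-\beta_h(a)\le1$. If $b$ is at least as good as $a$ in all the objectives (1), then
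$$\delta_i\ge-\eta/2\ge-1/2\quad\text{for all }i,\qquad\sum_i\delta_i\le\eta/2\le1/2.$$
Integrality gives $\delta=0$, and then $\eta\ge0$.

If $\eta=0$, the arms tie in every objective of the level. If $\eta=1$, then $b$ is better by exactly $1/(2d_0w)$ in each. Since $\kappa$ is injective and avoids 0, the case $\delta=0$, $\eta=1$ occurs exactly when $a$ has height $h$ and $b$ is its child.

Thus this level removes precisely the height-$h$ nodes that have a surviving child, each with gap $1/(2d_0w)$. Unselected levels before $l$ remove nothing, and leaves are never removed before level $l$. By Lemma 1 and induction on height, the survivors are the true nodes. The last claim holds because $g=1$ on roots and $g\le1/2$ elsewhere. ∎

### Proof of Lemma 3

Fix one call, and let $\Phi_j(a)$ express $a\in Z^j$. Then $\Phi_0(a)$ is a literal for a leaf and the constant 1 for an inner node. For $j\ge1$,
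$$\Phi_j(a)=\Phi_{j-1}(a)\wedge\bigwedge_{b\in U:\ b\succ_ja}\neg\Phi_{j-1}(b).$$
Push negations to the leaves and merge adjacent AND gates. By induction, $\Phi_j(a)$ has a top AND gate, depth at most $j$ and size at most $|U|^j$.

The call returns $a$ exactly when $\Phi_k(a)$ holds. In a conjunction of $\nu$ such formulas the top gates merge, so the depth remains at most $k$. ∎

### Proof of Lemma 4

Put $p=2^{-24}/\lambda$ and $\tau=\lceil N/8\rceil$. Draw $\xi$ uniformly. Independently, draw a set $F$ containing each bit with probability $p$. Fixing the bits outside $F$ according to $\xi$ gives a $p$-random restriction $\rho$.

Call $(\xi,F)$ *bad* if some class indicator $f$ has $\mathrm{DT}(f|_\rho)\ge\tau$. A union bound gives
$$\Pr[\text{bad}]\le2^N2^{-24\tau}\le2^{-2N}.$$
From now on, condition on all blocks of $\xi$ being even. This event has probability $2^{-N}$ and is independent of $F$. So the law of $F$ is unchanged, and the bad event now has probability at most $2^{-N}$.

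Draw a block $J$ uniformly and independently. Obtain $\xi'$ from $\xi$ by flipping the first free bit of $J$, or its first bit if none is free. Given $F$ and $J$, the input $\xi'$ is uniform among those whose only odd block is $J$. Hence $\xi'$ has the law in the lemma.

Suppose $(\xi,F)$ is not bad. Fix a decision tree of depth less than $\tau$ for the restricted indicator of the class of $\xi$. On input $\xi$ it reads fewer than $N/8$ bits, and these bits do not depend on $J$. If $J$ contains a free bit and contains none of the bits read, the tree follows the same path on $\xi'$. Then $\xi'$ and $\xi$ lie in the same class.

The block $J$ has no free bit with probability $(1-p)^n\le e^{-3}$. It equals the label of $\xi$ with probability at most $1/N$. Therefore
$$\Pr[\xi'\text{ has label }J]\le2^{-N}+\tfrac18+e^{-3}+\tfrac1N<\tfrac12.\qquad∎$$

### Proof of Theorem 1

**Constants.** Let $\lambda=c_k((2k+1)\log N)^{k-1}$, with $c_k\ge1$. Choose $C_2$, depending only on $k$, so that $s=\lceil C_2(\log N)^{1-1/k}\rceil$ satisfies $s^k\ge3\cdot2^{24}\lambda$.

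Since $s=o(\log N)$, Lemma 1 gives $|U|\le N^2$ for all $N\ge N_0(k)$. Take $N=\lceil C_1q\log(2q)\rceil$, with $C_1$ so large that, for every $q\ge1$,
$$N\ge\max\{8,N_0\}\qquad\text{and}\qquad8q\log_2N\le N.$$
For a suitable $C$, we then have $|U|\le N8^{sk}\le Q$ and $w\le4Q^{1/E}$.

In each round, independently draw $\xi$ uniformly among the inputs with exactly one odd block, and present $X(\xi)$.

**One round.** Condition on the history before the round and on the learner's random seed. Stop the learner if it attempts more than $4q$ calls in this round. Its behavior is then a deterministic query tree of depth at most $4q$, with answers in $U$. On answer sequences where the learner is undefined, let the tree stop.

The leaves of this tree partition all inputs into at most $|U|^{4q}\le N^{8q}\le2^N$ classes. By Lemma 3, each class has a formula of depth at most $k$ and size at most $4q|U|^k\le N^{2k+1}$. By Fact 1, its indicator is $\lambda$-critical.

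If a leaf plays a root, label its class with the block of that root. By Lemma 4, the probability that the learner makes at most $4q$ calls and plays the true root is at most $1/2$.

**All rounds.** At most $T/4$ rounds use more than $4q$ calls. So the learner misses the true root in at least $T/4$ rounds in expectation.

By Lemma 2, each such round adds either $1/(2d_0w)$ to a digit $j<l$ or at least $1/(2\sqrt{d_0})$ to digit $l$. One of these alternatives occurs in at least $T/8$ rounds in expectation. Hence
$$\sum_{j<l}\mathbb ER_j(T)\ge\frac{T}{64d_0Q^{1/E}}\qquad\text{or}\qquad\mathbb ER_l(T)\ge\frac{T}{16\sqrt{d_0}}.$$
By averaging, the resulting bound on $R(T)$ also holds for some deterministic sequence of arm sets. ∎

### Proof of Lemma 5

Partition $[-2,2]^{r-1}$ into at most $\lceil4/\epsilon\rceil^{r-1}\le(5/\epsilon)^{r-1}$ boxes of side at most $\epsilon$. For each box, maximize $f_r$ over the arms of $S$ whose first $r-1$ values lie in that box. The maximizer is a witness for all those arms. ∎

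### Proof of Theorem 2

Fix $\epsilon\in(0,1]$. We show that whenever $S^j$ is constructed,
$$X^j\subseteq S^j,\qquad\Delta_j(x)\le\epsilon\ \text{ for all }x\in S^j\cap X^{j-1}.\tag{2}$$
Assume (2) for the indices $k,\dots,j$. The assumption is empty when $j=k-1$.

**(a) Every $x\in S^j\setminus X^j$ has loss at most $\epsilon$.** Let $i$ be the first index with $x\notin X^i$. Then $k\le i\le j$ and $x\in S^i\cap X^{i-1}$, so (2) applies.

**(b) For $x\in S^j$, Check$(x,j)$ either plays an arm of loss at most $\epsilon$, or returns with $x\in X^j$.** Use induction on $j$. If no search succeeds, the inclusions $X^{i-1}\subseteq S^{i-1}$ give successively $x\in X^k,\dots,X^j$.

Otherwise, let $y\in S^{i-1}$ be the arm found. By induction, the inner check either plays an arm of loss at most $\epsilon$ or certifies $y\in X^{i-1}$. In the second case, $D_i(y,x)>0$ implies $x\notin X^i$, so (a) applies to $x$.

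**(c) Property (2) extends to $j+1$.** If $S^{j+1}$ is constructed, all checks have returned, so $Y_{j+1}\subseteq X^j$ by (b). Thus every arm of $X^{j+1}$ passes the test defining $S^{j+1}$.

Now take $x\in S^{j+1}\cap X^j$ and $z\in X^j\subseteq S^j$, and let $y$ be a witness for $z$. Then
$$D_{j+1}(z,x)\le D_{j+1}(y,x)+\epsilon\le\epsilon.$$

**The final step.** Suppose step 3 plays $x$. If $x\notin X^{l-1}$, use (a). Otherwise $x$ maximizes $\mu_{l,1}$ over $X^{l-1}$, so its loss is zero.

**Number of calls.** A check has a single chain of recursive checks with decreasing indices, so it uses at most $l^2$ calls. A round therefore uses at most
$$1+(l-1)(1+l^2)(5/\epsilon)^{\bar E}\le l^3(5/\epsilon)^{\bar E}$$
calls. Take $\epsilon=5(l^3/q)^{1/\bar E}$. If this exceeds 1, play the answer to any single call, which has loss at most $2<2\epsilon$. In both cases $R(T)\le2\epsilon T$. ∎

### Proof of Theorem 3

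**Upper bound.** Put $E=m_1-1$ and
$$\epsilon=\max\{5(2/q)^{1/E},\ d^{2/3}T^{-1/3}\}.$$
If $\epsilon>1$, the trivial bound $2T$ suffices. Otherwise Algorithm 2 makes at most $2+(5/\epsilon)^E\le q$ calls per round.

We use Theorem 2 and Lemma 11 of Abbasi-Yadkori, Pál, and Szepesvári (2011). With a union bound over the objectives, the first shows that, with probability at least $1-1/T$,
$$|\hat\mu_{j,i}(x)-\mu_{j,i}(x)|\le\gamma\|x\|_{V_t^{-1}}\quad\text{for all }t\le T,\ j,\ i,\ x.$$
The second gives $\sum_t\min\{1,\|x_t\|^2_{V_t^{-1}}\}\le2d\log(1+T)$. So step 1 plays in at most $2d\gamma^2\epsilon^{-2}\log(1+T)$ rounds.

On the confidence event, all estimates in step 2 are accurate to $\epsilon$ on $X_t$. Hence Lemma 5 applies, $|\hat D_1-D_1|\le2\epsilon$, and $X_t^1\subseteq S$. For $z\in X_t$ with witness $y$,
$$D_1(z,x_t)\le\hat D_1(z,x_t)+2\epsilon\le\hat D_1(y,x_t)+3\epsilon\le5\epsilon.$$
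For $z\in X_t^1\subseteq S$,
$$D_2(z,x_t)\le\mu_{2,1}(z)-\mu_{2,1}(x_t)\le2\epsilon.$$
Every loss is at most 2, so
$$R(T)\le4d\gamma^2\epsilon^{-2}\log(1+T)+5\epsilon T+2.$$
Substituting $\epsilon$ gives the stated bound.

**Lower bound.** Theorem 1 with $k=1$ gives $R(T)=\Omega\big(T(q\log2q)^{-1/E}\big)$. Its logarithm is $O(\log T)$ whenever $Tq^{-1/E}\ge T^{2/3}$.

The term $T^{2/3}$ is due to Hüyük and Tekin (2021), and we include an argument for our model. Use the arms $\{0,e_1\}$. All second-level parameters equal $-e_1$, with no noise. All first-level objectives share one standard Gaussian noise variable. Their parameters equal $0$ in instance A and $\alpha e_1$ in instance B, where $\alpha=T^{-1/3}$.

Playing $e_1$ loses 1 in A, and playing $0$ loses $\alpha$ in B. Let $n_A$ be the expected number of plays of $e_1$ in A. If $n_A\ge T^{2/3}/4$, we are done.

Otherwise the divergence between the two interaction laws is $n_A\alpha^2/2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The expected number of plays of $e_1$ in B is then at most $n_A+T/4\le T/2$. Hence $R(T)\ge T^{2/3}/2$ in B. ∎
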